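# The Price of Choosing Intervention Values in Active Learning of Causal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantees of Greenewald et al. (2019) for adaptively orienting a causal tree extend beyond binary variables. For binary variables, their methods come within a factor of 2 of the optimal number of noiseless experiments and use $O(\log(n/\delta)/\epsilon^2)$ noisy samples, whatever the degrees. With larger alphabets, each intervention value may affect only some neighbors. We show that neither guarantee survives, and we determine what replaces each.

Suppose each experiment sets one node to one value and is noiseless, and alphabets may grow with $n$. Under the uniform prior, approximating the optimal expected number of experiments within any constant below 4 is NP-hard, and a greedy rule attains 4 on every tree. For priors whose probabilities differ by a factor $\kappa$, the threshold is $(1\pm o(1))\ln\kappa$.

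Suppose instead that each experiment yields one sample, and that each edge has strength $\epsilon$, in each direction, for at least one value. With alphabet size $q$, maximum degree $\Delta$ and $d=\min(q,\Delta)$, the worst-case sample complexity for small $\epsilon$ and $\delta$ is
$$\Theta\Big(\frac d{\epsilon^2}\Big[\frac{\log(2\Delta/d)}{\log\Delta}\log n+\log\frac1\delta\Big]\Big).$$
This lower bound is unconditional.

## 1 Introduction

A causal tree without v-structures is determined by its skeleton and its root. Observational data reveal the skeleton, and locating the root takes interventions. Greenewald et al. (2019) treat this as a search problem in which an intervention on a node indicates the branch that contains the root. They prove that intervening on a central node is a 2-approximation when outcomes are noiseless. For noisy outcomes they give a sample bound that does not depend on the degrees.

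Both results use one intervention, $\mathsf{do}(X_v=1)$, to test all edges at $v$. Their noisy analysis is stated for binary variables, and their footnote 1 indicates that the theory carries over whenever some value of a node affects its effect variables. This is correct when a single value affects all neighbors, as it does for binary variables. In general, faithfulness supplies a suitable value for each edge, but not a common one. If a treatment variable records which of several drugs is given, different outcomes may respond to different drugs. The experimenter must then choose the value as well as the node.

We give lower bounds on the cost of this choice, each with a matching algorithm.

| Setting | Binary variables | General finite alphabets |
|---|---|---|
| Noiseless, uniform prior | ratio 2 | ratio 4, and no smaller constant unless P = NP |
| Noiseless, prior ratio $\kappa$ | ratio 2 | ratio $6+\ln\kappa$, and not $(1-\gamma)\ln\kappa$ unless P = NP |
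| Noisy, constant $\epsilon,\delta$ | $O(\log n)$ samples | $\Theta(\Delta\log n/\log\Delta)$ samples when $q\ge\Delta$ |

In particular, the sample cost can be linear in $n$ rather than logarithmic. All hard instances are strictly positive and faithful.

### 1.1 Related Work

**Experimental Design** Most combinatorial work assumes that intervening on a node orients all its edges (Shanmugam et al., 2015; Choo & Shiragur, 2023). Tigas et al. (2022) optimize intervention values through estimates of mutual information. Elahi et al. (2024) and Xu & Zhang (2026) study fixed-confidence causal discovery through instance-dependent change-of-measure bounds. Alphabet-dependent lower bounds are known for learning interventional distributions (Acharya et al., 2018) and for causal bandits (Malek et al., 2023). We know of no earlier approximation threshold or minimax rate for orienting a tree when values must be chosen.

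**Search on Structured Data** For vertex queries on trees, the centroid rule has tight ratio 2 under any prior (Berendsohn et al., 2023), and an approximation scheme exists (Berendsohn & Kozma, 2022). The closest algorithmic result is the $(4+\epsilon)$-approximation of Szyfelbein (2026) for vertex queries with costs. It computes separators by dynamic programming and builds on the level decomposition of Charikar & Chatziafratis (2017). Our analysis uses the same decomposition, but here finding a separator contains set cover, so we charge single greedy steps instead.

Our rule is a form of generalized binary search, whose general guarantee is logarithmic (Kosaraju et al., 1999). On stars the problem is essentially min sum set cover, whose threshold of 4 is due to Feige et al. (2004). Chakaravarthy et al. (2007) reduced covering problems to unstructured decision trees. We show that the hard instances arise from faithful causal models, and that no tree is harder to approximate than a star.

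Our noisy algorithm combines multiplicative weights (Ben-Or & Hassidim, 2008; Emamjomeh-Zadeh et al., 2016) with Wald's sequential test. The noisy lower bound adapts the standard second-moment method for sparse mixtures to adaptive sampling.

## 2 Problem Statement

Let $T$ be a known tree on $n$ nodes. Let $P$ be a known, strictly positive distribution of finite-valued variables $(X_v)$ that is Markov and faithful to $T$. It is specified by its marginals on the edges. The causal graph directs every edge away from an unknown root $R$. For adjacent nodes $v,u$, the branch $B^{v:u}$ is the component of $T-v$ containing $u$. Logarithms are natural.

An *experiment* $f=(v,a)$ is the intervention $\mathsf{do}(X_v=a)$. The truncated factorization gives the following fact, which also underlies Lemma 1 of Greenewald et al.

**Lemma 1.** *Under $\mathsf{do}(X_v=a)$ the branches at $v$ are independent. A neighbor $X_u$ has law $P(X_u)$ if $R\in B^{v:u}$, and law $P(X_u\mid X_v=a)$ otherwise. Given $X_u$, the law of the rest of its branch does not depend on $R$.*

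Define the *cut* of the experiment $f=(v,a)$ by
$$S_f=\{vu\in E(T):\ P(X_u\mid X_v=a)\ne P(X_u)\}.$$
By Lemma 1, two roots give the same interventional law exactly when they lie in the same component of $T-S_f$.

**Noiseless setting.** An experiment returns its interventional law, and so reveals the component of $T-S_f$ containing $R$. The prior is proportional to weights $w\ge0$. Nodes of positive weight are *candidates*, and $\kappa$ is the ratio of the largest to the smallest positive weight.

Experiments have costs $c_f>0$. Some may be forbidden, provided every two candidates are separated by an allowed one. $\mathrm{OPT}$ is the least expected cost of identifying $R$ with certainty.

**Noisy setting.** Each experiment returns one sample. An algorithm is *$\delta$-correct* if, for every root, it returns that root with probability at least $1-\delta$.

### 2.1 Why one value per node is not enough

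Suppose $X_v$ is binary and one of its values leaves the law of a neighbor unchanged. Then the other value does too, which contradicts faithfulness. Every cut at $v$ therefore contains all edges at $v$, and the model is that of Greenewald et al.

This fails already for three values. Let $X_v$ be uniform on $\{1,2,3\}$, with binary neighbors $u_1,u_2,u_3$. Let $P(X_{u_i}=1\mid X_v=a)$ equal $\frac12,\frac14,\frac34$ for $a\equiv i,\,i+1,\,i+2\pmod 3$, respectively. Then no number of samples from $\mathsf{do}(X_v=i)$ distinguishes root $v$ from root $u_i$.

## 3 Lower bounds and matching algorithms

### 3.1 Noiseless setting: The threshold is 4

We prove the following theorem in Appendix A.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Consider stars with binary leaves, a center whose alphabet is part of the input, unit costs and no forbidden experiments. It is NP-hard to approximate:*

*(a) $\mathrm{OPT}$ within $4-\gamma$, under the uniform prior;*

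*(b) $\mathrm{OPT}$ within $(1-\gamma)\ln\kappa$, under priors with $\kappa\ge n$;*

*(c) within $4-\gamma$, the least expected number of samples of an $n^{-2}$-correct algorithm in the noisy setting, under the uniform prior.*

A deterministic polynomial-time design rule can be evaluated by running it on every root. Parts (a) and (b) therefore also bound the performance of such rules. Part (c) shows that the hardness is not an artifact of infinite data.

### 3.2 A matching algorithm with costs and restrictions

For a subtree $C$, define the *gain* of $f$ by
$$g_f(C)=w(C)-\max\{w(C'):\ C'\text{ is a component of }C-S_f\}.$$

**Algorithm 1** Greedy node and value selection (noiseless)

1. Set $C\leftarrow T$.
2. While $C$ has at least two candidates, perform an allowed experiment $f$ maximizing $g_f(C)/c_f$. Replace $C$ by the component of $C-S_f$ containing the root.
3. Output the remaining candidate.

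The algorithm runs in polynomial time. The next theorem is proved in Appendix B.

**Theorem 2.** *On every tree, with arbitrary costs and forbidden experiments, Algorithm 1 has expected cost at most $4\,\mathrm{OPT}$ if the prior is uniform on the candidates. For any prior, its expected cost is at most $(6+\ln\kappa)\,\mathrm{OPT}$.*

The same rule thus matches both parts (a) and (b) of Theorem 1.

### 3.3 Noisy observations: The degree matters

We extend the edge strength condition of Greenewald et al. by letting the value depend on the edge.

**Condition 1** (Bounded edge strength). *For every ordered pair $(v,u)$ of adjacent nodes, some value $a$ satisfies*
$$\mathrm{TV}\big(P(X_u\mid X_v=a),\,P(X_u)\big)\ge\epsilon .$$

**Theorem 3.** *Let $2\le\Delta<n$, $q\ge2$, $0<\epsilon\le1/30$ and $0<\delta\le1/4$. Put*
$$d=\min(q,\Delta),\qquad \Gamma=d\log\frac{2\Delta}d,\qquad H=\Gamma\,\frac{\log n}{\log\Delta}.$$
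*Consider instances that satisfy Condition 1 and have at most $n$ nodes, degrees at most $\Delta$ and alphabets of size at most $q$.*

*(a) On some such instance, every $\delta$-correct algorithm uses $\Omega\big((H+d\log(1/\delta))/\epsilon^2\big)$ samples in expectation for some root. It also uses $\Omega(H/\epsilon^2)$ samples in expectation for a uniformly random root.*

*(b) On every such instance, Algorithm 2 (Appendix D) is $\delta$-correct and uses $O\big((H+d\log(1/\delta))/\epsilon^2\big)$ samples in expectation for every root.*

*All implied constants are absolute.*

The two parts are proved in Appendices C and D. For $q=2$ we have $H=2\log n$, so the bound of Greenewald et al. is minimax optimal. For $q\le\sqrt\Delta$ we have $H=\Theta(q\log n)$, so cycling through all values cannot be improved in the worst case. For $q\ge\Delta$ we have $H=\Theta(\Delta\log n/\log\Delta)$, which is $\Theta(n)$ when $\Delta=n-1$.

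**Remark 1** (A condition that restores the binary rate). Suppose every edge satisfies $\mathrm{TV}\big(P(X_v,X_u),P(X_v)\otimes P(X_u)\big)\ge\epsilon$. Drawing the value from $P(X_v)$ for each sample then tests all edges at $v$ together. The Scan procedure and Case 1 of Appendix D apply with one class per node. They give $O(\log(n/\delta)/\epsilon^2)$ samples for every alphabet.

## 4 Conclusion

Choosing intervention values raises the best efficient approximation ratio to exactly 4 in the noiseless setting with a uniform prior, unless P = NP. It also makes the sample complexity depend on the degree. Our hardness results use growing alphabets. The upper bound of 4 is proved only for noiseless outcomes, and we leave the approximation threshold for noisy outcomes open.

# Supplementary material

## A Proof of Theorem 1: Hardness on stars

Take a family of sets covering $[m]$. Let $\tau$ be the size of a smallest cover. Let $\mu$ be the minimum, over orderings of the sets, of the average position at which an element is first covered.

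For every fixed $\gamma'>0$, it is NP-hard to approximate $\mu$ within $4-\gamma'$ (Feige et al., 2004), and to approximate $\tau$ within $(1-\gamma')\ln m$ (Dinur & Steurer, 2014). Both results come from gap reductions, so they apply to the optimal values. We may assume that $m$ exceeds any given constant, since bounded $m$ can be solved directly.

**Construction.** The star has center $z$ and leaves $[m]\times\{1,2\}$, so $n=2m+1$. Let $F_1,\dots,F_k$ list the *original* sets $A\times\{1,2\}$, for $A$ in the family, together with all pairs of leaves. The pairs are there to ensure faithfulness.

Put $\eta=1/(100kn^4)$. Let $X_z=(J,\xi)$, where $J$ is uniform on $[k]$ and $\xi$ is an independent sign with $P(\xi=+)=\eta$. Given $X_z$, the leaves are independent bits with
$$P(X_u=1\mid X_z)=\eta+\phi_u,\qquad \phi_u=\mathbf 1[u\in F_J]\,\psi(\xi),$$
where
$$\psi(+)=1-2\eta,\qquad\psi(-)=-\frac{\eta(1-2\eta)}{1-\eta}.$$
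These probabilities lie in $(0,1)$. Since $\mathbb E\psi(\xi)=0$, we have $P(X_u=1)=\eta$. Hence $\mathsf{do}(X_z=(j,\pm))$ cuts exactly the edges to $F_j$. An experiment at a leaf can cut only that leaf's edge.

**Faithfulness.** Let $u,u'$ be distinct leaves. Condition on the event $\mathcal Z$ that a given set of other leaves is all zero. Then $P(\mathcal Z)\ge1-n\eta\ge\frac12$.

We have $\phi_u\phi_{u'}\ge0$. The value $(j,+)$ with $F_j=\{u,u'\}$ alone gives
$$\mathbb E[\phi_u\phi_{u'}\mid\mathcal Z]\ge\frac\eta k(1-\eta)^n(1-2\eta)^2\ge\frac\eta{2k}.$$
Also $|\mathbb E[\phi_u\mid\mathcal Z]|\le2\,\mathbb E|\psi(\xi)|\le4\eta$. Therefore
$$\mathrm{Cov}(X_u,X_{u'}\mid\mathcal Z)=\mathrm{Cov}(\phi_u,\phi_{u'}\mid\mathcal Z)\ge\frac\eta{2k}-16\eta^2>0.$$
Given any other leaves, $X_z$ has full support and $\phi_u$ is nonconstant, so $X_z$ and $X_u$ are dependent as well. These are all the pairs that the star does not separate, so $P$ is faithful.

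**Strategies are sequences.** Consider the experiments that a deterministic strategy performs when $R=z$. They form a sequence of sets of leaves, of some length $\ell$, that covers every leaf. Root $z$ costs $\ell$, and a leaf costs the position at which it is first covered. Each step is either an original set or is *small*, meaning that it has at most two leaves.

We next remove the small steps. Form a bipartite multigraph between small steps and elements of $[m]$, with one edge for each leaf first covered at a small step. Its degrees are at most 2, so its edges split into two matchings.

For $i=1,2$, build a sequence that keeps the original steps. Replace each small step by an original set containing its partner in matching $i$, or drop the step if it has no partner. For each element, one copy is covered no earlier than the element is covered in the first new sequence. The other copy is covered no earlier than the element is covered in the second. It follows that
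$$\ell\ge\tau,\qquad\text{and the average cost of a leaf is at least }\mu.\tag{1}$$

**Part (a).** Root $z$ costs at least as much as any leaf, so (1) gives $\mathrm{OPT}\ge\mu$.

Conversely, take an ordering that attains $\mu$ and in which each of the $\ell$ steps covers a new element. Then $m\mu\ge\ell^2/2$, so $\ell\le\sqrt{2m\mu}\le\mu\sqrt{2m}$. The corresponding strategy costs
$$\frac{2m\mu+\ell}{2m+1}\le\mu\big(1+(2m)^{-1/2}\big).\tag{2}$$
Thus $\mathrm{OPT}=(1+o(1))\mu$, which proves (a).

**Part (b).** Give each leaf weight 1 and give $z$ weight $\kappa=\lceil8m/\gamma\rceil\ge n$. By (1), and by using a smallest cover as a strategy,
$$\frac{\tau}{1+\gamma/4}\le\frac{\kappa\,\tau}{\kappa+2m}\le\mathrm{OPT}\le\tau.$$
Since $\ln\kappa=\ln m+O_\gamma(1)$, approximating $\mathrm{OPT}$ within $(1-\gamma)\ln\kappa$ would approximate $\tau$ within $(1-\gamma/2)\ln m$ for large $m$.

**Part (c).** Let $\delta=n^{-2}$, and let $N^*$ be the optimal expected number of samples.

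For an upper bound, follow the ordering used in (2), taking one sample from $\mathsf{do}(X_z=(j,+))$ for each set $F_j$. Output the first leaf in a tested set that shows 0, or $z$ if there is none. A tested leaf shows 0 with probability $1-\eta$ if it is the root, and with probability $\eta$ otherwise. There are at most $n^2$ readings, so all are correct with probability at least $1-n^2\eta\ge1-\delta$. At most $n$ samples are ever taken, so $N^*\le\mu(1+(2m)^{-1/2})+n\delta$.

For a lower bound, note that by Lemma 1 a sample can be simulated from the noiseless outcome of its experiment. Any $\delta$-correct algorithm thus gives a randomized noiseless strategy with the same cost and error. Given that strategy's history, $R$ is uniform on the current component. So it stops with two or more nodes remaining with probability at most $2\delta$. In that event, at most $n$ further experiments identify $R$. Hence $\mu\le\mathrm{OPT}\le N^*+2n\delta$.

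Together these bounds give $N^*=(1+o(1))\mu$. $\square$

## B Proof of Theorem 2: The greedy algorithm

Scale the weights so that the smallest positive weight is 1. Write $v_f$ for the node of experiment $f$.

View a deterministic strategy as a decision tree whose states are the current components. The states containing a given node form a chain. An experiment is useless in state $C$ if $v_f\notin C$ or if it has already been performed.

An optimal decision tree therefore performs each experiment in at most one state. Let $\mathcal O$ be the set of its experiments, and let $W_f$ be the weight of the state in which $f\in\mathcal O$ is performed. Then
$$w(T)\,\mathrm{OPT}=\sum_{f\in\mathcal O}c_fW_f.\tag{3}$$

Now consider a nonterminal state $C$ of Algorithm 1. Let $M=w(C)$, and let the chosen experiment have cost $c_C$ and gain $g_C>0$. The expected cost of the algorithm, multiplied by $w(T)$, is $\sum_CMc_C$. Call $C$ *heavy* if one of its nodes has weight more than $M/2$, and *light* otherwise.

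**Case 1: light states.** Let $z$ be a central node of $C$, so that every component of $C-z$ has weight at most $M/2$. Put
$$F=\{f\in\mathcal O:\ v_f\in C,\ W_f>M/2\}.$$
Let $D$ be the component containing $z$ after the cuts of all experiments in $F$ are removed from $C$.

We claim that $w(D)\le M/2$. This is clear if $D$ has no candidate. Otherwise, run the optimal strategy with a candidate $r\in D$ as the root. While its state has weight above $M/2$, each experiment either belongs to $F$ or cuts no edge of $C$. So $D$ stays inside the state. Eventually the state either has weight at most $M/2$, or has $r$ as its only candidate. In the second case its weight is $w(r)\le M/2$. This proves the claim.

Let $s_f$ be the weight of the nodes of $C$ that $S_f$ separates from $z$. Every node of $C\setminus D$ is separated from $z$ by some single $f\in F$, so $\sum_{f\in F}s_f\ge M/2$.

In $C-S_f$, the component of $z$ has weight $M-s_f$, and every other component has weight at most $M/2$. Hence $g_f(C)\ge\min(s_f,M/2)$, and so $\sum_{f\in F}g_f(C)\ge M/2$. The greedy choice gives $g_C/c_C\ge(M/2)\big/\sum_{f\in F}c_f$, that is,
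$$Mc_C\le2g_C\sum_{f\in\mathcal O}c_f\,\mathbf 1[v_f\in C,\ w(C)<2W_f].\tag{4}$$

Fix $f\in\mathcal O$. The greedy states with $v_f\in C$ and $w(C)<2W_f$ form a chain. Along it the weight falls by at least $g_C$ at each step, so their gains sum to at most $2W_f$. Summing (4) and using (3),
$$\sum_{C\text{ light}}Mc_C\le4\sum_{f\in\mathcal O}c_fW_f=4\,w(T)\,\mathrm{OPT}.$$
If the prior is uniform on the candidates, every nonterminal state is light. This proves the first assertion.

**Case 2: heavy states.** Let $z\in C$ have weight more than $M/2$, and put $y=M-w(z)$. Then $1\le y<w(z)\le\kappa$. The component of $z$ is always the heaviest, so $g_f(C)$ equals the weight that $S_f$ separates from $z$.

Let $c(z)$ be the cost of the optimal strategy when $R=z$. The experiments on that run separate $z$ from every other candidate, so their gains in $C$ sum to at least $y$. The greedy choice gives
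$$Mc_C\le c(z)\,g_C\Big(1+\frac{w(z)}y\Big).$$

The states in which $z$ is the heavy node form a chain, along which $y$ falls by exactly $g_C$. Hence $\sum g_C\le w(z)$ over this chain. Also $\sum g_C/y\le1+\ln\kappa$: the last term is at most 1, and every other term is at most $\ln\frac y{y-g_C}$. Summing over $z$,
$$\sum_{C\text{ heavy}}Mc_C\le(2+\ln\kappa)\sum_zw(z)c(z)=(2+\ln\kappa)\,w(T)\,\mathrm{OPT}.$$
Adding the two cases proves the second assertion. $\square$

## C Proof of Theorem 3(a): The sample lower bound

Write $\mathbb P_r$ and $\mathbb E_r$ for probability and expectation under root $r$, and $N$ for the number of samples. We may assume that $\mathbb E_rN<\infty$ for all $r$, since otherwise there is nothing to prove.

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). It states that the expected sum under $\mathbb P_r$ of the per-sample KL divergences from root $r$ to root $r'$ is at least $\mathrm{kl}(\mathbb P_r(\mathcal E),\mathbb P_{r'}(\mathcal E))$. Here $\mathcal E$ is any event determined when the algorithm stops, and $\mathrm{kl}$ is the binary KL divergence. For $\delta\le\frac14$ we have $\mathrm{kl}(1-\delta,\delta)\ge\frac13\log(1/\delta)$.

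### C.1 The instance

Assume first that $d\ge400$. Put
$$k=\lfloor d/2\rfloor\ge200,\qquad s=\lfloor(\Delta-1)/k\rfloor\ge1,\qquad D=ks.$$
Since $2s\ge\max(2,\Delta/d)$, we have $k\log(2s)=\Omega(\Gamma)$.

Let $T$ be the complete $D$-ary tree of the largest depth $L$ that has at most $n$ nodes. Then $L\ge1$ and $n<D^{L+2}\le\Delta^{3L}$, so $L\ge\log n/(3\log\Delta)$. The words parent, child and subtree refer to this fixed layout, not to the causal root. Divide the children of each internal node into $k$ groups of size $s$.

Each variable is uniform on $[k]\times\{\pm1\}$, and we call the first coordinate its *label*. Put $\theta=4\epsilon$. For a node $u$ and a child $i$ in group $j$, set
$$P\big(X_u=(\ell,\xi),\,X_i=(\ell',\xi')\big)=\frac{1+\theta\xi\xi'\big(\mathbf 1[\ell=j]+\mathbf 1[\ell'=1]\big)}{4k^2}.$$
These edge marginals are consistent and define a Markov distribution on $T$. Each numerator lies in $[\frac12,\frac32]$. With $\lambda=9\theta^2=144\epsilon^2\le0.16$, direct calculation gives three properties.

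1. Setting $X_u$ to a value with label $j$ moves the law of $X_i$ by more than $\epsilon$ in total variation. Setting $X_i$ to a value with label 1 does the same to $X_u$. Both distances are at least $\theta/2$.
2. For any edge and any value of one endpoint, the $\chi^2$ divergence between the conditional and marginal laws of the other endpoint is below $\lambda$, in either order. It is at most $8\theta^2$.
3. If $X_u$ is set to a value whose label is not $j$, these divergences for $X_i$ are below $\lambda/k$. They are at most $2\theta^2/k$.

All three properties are strict inequalities. The unfaithful parameters of a discrete Bayesian network have measure zero (Meek, 1995). We may therefore perturb $P$ to be faithful while keeping positivity and properties 1–3. Only these properties are used below, and the first gives Condition 1.

### C.2 The cost of one level

Let $T_u$ be the subtree below $u$, including $u$. Put
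$$t=\Big\lfloor\frac{\log(2s)}{3\lambda}\Big\rfloor\ge1,\qquad b=\lfloor k/100\rfloor\,t .$$
Then $2t\le b\le kt$ and $b=\Omega(\Gamma/\epsilon^2)$.

**Lemma 2.** *Fix an internal node $u$, and a leaf $r_i\in T_i$ for each child $i$ of $u$. Let $N_i$ count the samples whose intervened node lies in $T_u\setminus T_i$. Then $\frac1D\sum_i\mathbb E_{r_i}N_i\ge b/4$.*

*Proof.* Charge a sample to group $j$ if it intervenes at $u$ with label $j$, or intervenes in the subtree of a child in group $j$. Every sample taken in $T_u$ is charged to exactly one group.

Let $\sigma_j$ be the time at which group $j$ receives its $t$-th charge. Let $\tau$ be the first time at which the algorithm has either halted or taken $b$ samples in $T_u$. For a child $i$ in group $j$, let $\Lambda_i$ be the likelihood ratio of $\mathbb P_{r_i}$ to $\mathbb P_u$ at time $\min(\tau,\sigma_j)$.

Roots $u$ and $r_i$ disagree only on the edges of the path between them. By Lemma 1, each sample multiplies the likelihood ratio by a factor with conditional mean 1 under $\mathbb P_u$. By properties 2 and 3, the conditional second moment of this factor is:

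- at most $(1+\lambda)^2$ if the sample is charged to group $j$, since at most two edges at its node are affected;
- at most $1+\lambda/k$ if the sample intervenes at $u$ with another label;
- equal to 1 otherwise.

The squared ratio, divided by the product of these conditional second moments, is a nonnegative martingale. Fatou's lemma therefore gives
$$\mathbb E_u\Lambda_i^2\le\exp(2\lambda t+\lambda b/k)\le e^{3\lambda t}\le2s.$$

For $i\ne i'$, the one-step factors are conditionally independent. For a sample at $u$ they depend on different neighbors, and for any other sample one of them equals 1. The product of the two stopped ratios is thus a martingale, and $\mathbb E_u[\Lambda_i\Lambda_{i'}]\le1$. Writing $Y_j$ for the sum of $\Lambda_i$ over group $j$, we obtain
$$\mathbb E_uY_j^2\le s\cdot2s+s(s-1)\le3s^2.$$

For $i$ in group $j$, let $\mathcal E_i$ be the event that either $\sigma_j\le\tau$, or the algorithm halts at time $\tau$ with output $r_i$. This event is determined at time $\min(\tau,\sigma_j)$, so $\mathbb P_{r_i}(\mathcal E_i)=\mathbb E_u[\Lambda_i\mathbf 1_{\mathcal E_i}]$.

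On any run, at most $b/t+1\le0.015k$ groups contain a child $i$ for which $\mathcal E_i$ occurs. By the Cauchy–Schwarz and Jensen inequalities,
$$\sum_i\mathbb P_{r_i}(\mathcal E_i)\le\mathbb E_u\sqrt{0.015k\sum_jY_j^2}\le\sqrt{0.045}\,ks\le\frac D4.$$

For a uniformly random $i$ and root $r_i$, it follows that with probability at least $1-\frac14-\delta\ge\frac12$ the output is correct and $\mathcal E_i$ fails. In that case the algorithm has not halted at time $\tau$. It has then taken $b$ samples in $T_u$, fewer than $t$ of them in $T_i$. Hence $N_i\ge b-t\ge b/2$, and the lemma follows. $\square$

### C.3 Completing the proof

Let $R$ be a uniformly random leaf, and let $u_0,\dots,u_L=R$ be the path to it from the top of $T$. Condition on $u_h=u$, and average Lemma 2 over uniform choices of the leaves $r_i$. This shows that the expected number of samples in $T_{u_h}\setminus T_{u_{h+1}}$ is at least $b/4$.

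These $L$ sets are disjoint, so
$$\mathbb EN\ge Lb/4=\Omega(H/\epsilon^2).$$
At least half of the nodes are leaves, so the same order holds for a uniformly random node.

For the confidence term, let $u$ be the top node and choose one child from each group. Let $N^{(j)}$ count the samples charged to group $j$. We compare root $u$ with the chosen child of group $j$. Using $\mathrm{KL}\le\chi^2$ and properties 2 and 3,
$$\tfrac13\log(1/\delta)\le\lambda\,\mathbb E_u\big[N^{(j)}+N/k\big].$$
Summing over $j$ gives $\mathbb E_uN\ge k\log(1/\delta)/(6\lambda)$. Taking the worse of the two bounds proves (a) for $d\ge400$.

If $d<400$, then $H=O(\log n)$. Use a path on $n\ge3$ nodes, with the edge law above for $k=1$. Every sample has KL divergence at most $2\lambda$ between any two roots. Comparing any two roots gives $2\lambda\,\mathbb E_rN\ge\frac13\log(1/\delta)$.

Now fix a root $r'$. Apply the change-of-measure inequality to the event that the output is $r$, and average over $r$. By convexity of $\mathrm{kl}$,
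$$\frac{2\lambda}n\sum_r\mathbb E_rN\ge\tfrac34\log n-\log2\ge0.1\log n.$$
This proves (a) in the remaining case. $\square$

## D Proof of Theorem 3(b): The matching algorithm

For each ordered adjacent pair $(v,u)$, fix a value given by Condition 1, and an event for $X_u$ that witnesses the total variation gap. The values divide the edges at $v$ into at most $d$ *classes*.

A *probe* of a class takes $O(1/\epsilon^2)$ samples with that value and thresholds the empirical frequency of each event. By Lemma 1 and Hoeffding's inequality, it returns for each edge $vu$ in the class a bit that equals $\mathbf 1[R\in B^{v:u}]$ with probability at least $127/128$. Given the root, different probes are independent. We count probes from now on.

**Lemma 3.** *For $\beta\le\frac12$, there is a procedure $\mathrm{Scan}(v,\beta)$ that returns the branch at $v$ containing $R$, or $v$ itself if $R=v$, with error probability at most $\beta$. It uses $O(\Gamma+d\log(1/\beta))$ probes in expectation.*

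*Proof.* Put $h_0=\lceil\log_3(2/\beta)\rceil$ and $h_1=\lceil\log_3(2\Delta/\beta)\rceil$. Give each edge at $v$ a counter that starts at 0, moves up on bit 1 and down on bit 0, and freezes at $-h_0$ or $h_1$. Probe each class until all its counters freeze. Return a branch whose counter ended at $h_1$, or $v$ if there is none.

By the gambler's ruin bound, the error probability is at most $3^{-h_0}+\Delta3^{-h_1}\le\beta$.

Consider an edge whose branch does not contain $R$. By Hoeffding's inequality, its counter is still moving after $p\ge4h_0$ probes with probability at most $e^{-p/32}$. In a class of size $s$, all such counters therefore freeze within $O(h_0+\log 2s)$ probes in expectation. The edge toward $R$, if there is one, adds $O(h_1)$.

If there are $k\le d$ classes, of sizes $s_1,\dots,s_k$, concavity gives
$$\sum_a\log(2s_a)\le k\log(e\Delta/k)\le d\log(e\Delta/d)\le2\Gamma.$$
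Since also $\log\Delta\le\Gamma$, the bound follows. $\square$

**Lemma 4.** *There is a procedure that returns $R$ with probability at least $0.9$ and uses $O(H)$ probes in expectation.*

*Proof.* Maintain node weights $w$, initially all 1, with total $W$. At the end, return the heaviest node. The answer is correct whenever
$$\Psi=\frac{W-w(R)}{w(R)}<1 .$$
Initially $\Psi<n$.

**Case 1: $d\le\max(\sqrt\Delta,16^3)$.** In this case $d\log n=O(H)$. In each round, take a central node $v$ for $w$ and probe each of its classes once. Multiply the weights in each branch by 4 if its bit is 1, and by $\frac14$ otherwise. Leave $w(v)$ unchanged.

Divide the tree into $\{v\}$ and the branches at $v$. For $r$ in the same part as $R$, the ratio $w(r)/w(R)$ does not change. For $r$ in another part, at most two bits matter. The ratio is multiplied by at most $\frac14$ if they are correct, and by at most 16 in any case. Its expected multiplier is thus at most $\frac14+16\cdot\frac2{128}=\frac12$.

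Since $v$ is central, the other parts carry at least half of $W-w(R)$. So $\mathbb E\Psi$ shrinks by a factor of $\frac34$ per round. After $O(\log n)$ rounds, Markov's inequality gives $\mathbb P(\Psi\ge1)\le0.1$.

**Case 2: $d>\max(\sqrt\Delta,16^3)$.** Put $x=\lfloor d^{1/3}\rfloor\ge16$, so that $\log x=\Omega(\log\Delta)$. In each round, choose a nonempty set $U$ of at most $x$ nodes such that every component of $T-U$ has weight at most $W/x$. To find one, hang the tree from any node, and repeatedly select a lowest node whose remaining subtree has weight above $W/x$ and delete that subtree.

We locate $R$ among the singletons of $U$ and the components of $T-U$ as follows. For all distinct $v,v'\in U$, test the edge at $v$ that leads toward $v'$ by a majority of $O(\log x)$ probes. All these tests are correct with probability at least $0.995$.

- If some $v\in U$ has no tested edge indicating the root, report the result of $\mathrm{Scan}(v,0.005)$ for one such $v$. When the tests and the scan are correct, this is $\{v\}$ or a branch that avoids $U$.
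- Otherwise, report the intersection of the indicated branches. When the tests are correct, this is the component of $T-U$ containing $R$.

Given the past, the reported set $A$ is correct with probability at least $0.99$. The round uses $O(x^2\log x+\Gamma)=O(\Gamma)$ probes in expectation. We end the round by dividing all weights outside $A$ by $x$.

Any round multiplies $\Psi$ by at most $x$. A correct round with $A=\{R\}$ divides $\Psi$ by $x$. In any other correct round, $w(R)\le w(A)\le W/x$. The new total weight is then at most $2W/x\le4(W-w(R))/x$, while $w(R)$ is unchanged. So every correct round multiplies $\Psi$ by at most $4/x\le x^{-1/2}$.

Run $\ell=\lceil3\log n/\log x\rceil$ rounds. By Markov's inequality, with probability at least $0.9$ at most $\ell/10$ of them are incorrect. In that event $\Psi\le n\,x^{-0.45\ell+0.1\ell}<1$. The expected number of probes is $O(\Gamma\ell)=O(H)$. $\square$

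**Algorithm 2** Root finding with value-dependent edges (noisy)

1. Obtain a node $v$ from the procedure of Lemma 4.
2. If $\mathrm{Scan}(v,\delta/2)$ returns $v$, output $v$. Otherwise return to step 1.

Each iteration outputs $R$ with probability at least $0.9(1-\delta/2)\ge\frac34$, and outputs another node with probability at most $\delta/2$. The overall error probability is therefore at most $\delta$, and the expected number of iterations is at most $4/3$.

Since $\Gamma\le H$, each iteration uses $O(H+d\log(1/\delta))$ probes in expectation. Each probe takes $O(1/\epsilon^2)$ samples, which proves Theorem 3(b). $\square$
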